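# The Expressive Power of Repeated Vertices in Multiset-based Higher-order Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

# Abstract

Set-based and multiset-based Weisfeiler-Leman algorithms differ only in whether a vertex may be repeated. We ask how many copies of a vertex are needed. Allowing at most $j$ copies gives a family of algorithms that runs from sets to multisets. We prove that every step in this family is strict once the size $k$ is large, and that each step is worth a linear increase in size. For every $j$ there is an $\varepsilon>0$ such that, for all large $k$, multisets of size $k$ with $j+1$ copies distinguish graphs that multisets of size up to $(1+\varepsilon)k$ with $j$ copies do not. The case $j=1$ separates multisets from sets and disproves a conjecture of Zhao et al. [2022]. We also show that, with unlimited repetition, the star extension of Vasileiou [2023] adds no power, and the algorithms form a hierarchy in $k$ without it.

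# 1 Introduction

Higher-order graph neural networks (GNNs) pass messages between groups of $k$ vertices. Their ability to distinguish graphs is measured by variants of the Weisfeiler-Leman (WL) algorithm. To save memory, one can replace ordered tuples by multisets, and then multisets by sets.

The second step looks harmless. A repeated vertex reveals no new edge, and for fixed $k$ only an $O(1/n)$ fraction of the $k$-multisets in an $n$-vertex graph contain one. A second copy can mark a vertex, but a neighbor of that vertex can often do the same. A third or a tenth copy looks less useful still. This leads to our question: *how many copies of a vertex does the multiset-based algorithm need?*

## 1.1. Related work

Morris et al. [2019] built GNNs on $k$-sets, and Morris et al. [2020] studied the distinction between local and global neighbors for tuples. Vasileiou [2023] defined the set-based and multiset-based variants used here and proved that multisets are at least as powerful as sets (Proposition 4.3.4 there). That thesis does not separate the two, and its experiments find no consistent difference between them. It also obtains a hierarchy in $k$ for multisets, but only after an isolated *star* vertex is added to the input.

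Zhao et al. [2022] introduced the related algorithms $k$-MultisetWL and $k(\le)$-SetWL. They proved that the first refines the second and conjectured that the two are equally expressive. The effect of forgetting order, as opposed to repetition, is discussed there and by Qian et al. [2022]. We know of no earlier study of bounded multiplicities.

Our graphs use the parity gadgets of Cai et al. [1992], arranged on a grid as in Fürer [2001]. Moving a twist away from the occupied vertices is the standard argument for such graphs; see also Dawar and Richerby [2007]. Counting the inequivalent markings of identical parts comes from work on distinguishing numbers [Albertson and Collins, 1996, Chan, 2006].

## 1.2. Present work

We show that no fixed number of copies is enough. For every $j$ and all large $k$, we construct connected unlabeled graphs that are distinguished at size $k$ with $j+1$ copies, even if only local neighbors are used. With $j$ copies they remain indistinguishable up to size $(1+\varepsilon)k$, even with local neighbors, global neighbors and the star extension together (Theorem 4.4.1). Here $\varepsilon>0$ depends only on $j$. It is very small, and we have not optimized it.

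This changes the comparison of memory costs in the worst case. For fixed $k$, passing from multisets to sets saves a factor $1+o(1)$. Recovering the lost power with larger sets costs a factor $\Omega(n^{\varepsilon k})$.

The main ingredient is a gadget that adds the parities of $m$ identical parts and the sign of the permutation applied to them. The cheapest way to fix its total parity is to mark all parts differently. We choose $m$ so that every cheapest marking of a part has to be used, including one that repeats a vertex.

We also prove that the unrestricted multiset algorithm does not need the star extension (Theorem 4.5.1).

## 1.3. Document structure

Section 2 defines the algorithms, and Section 3 builds the gadget. Section 4 compares the algorithms and transfers the results to neural architectures. Section 5 concludes with open questions.

# 2 Preliminaries

## 2.1. Basic notation

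Let $[m]=\{1,\dots,m\}$. Graphs are finite, nonempty, simple and undirected. They may have vertex labels, which isomorphisms must preserve.

We view a multiset $M$ of vertices as a placement of *tokens*, with $M(v)$ tokens on $v$ and $|M|$ in total. It is *$j$-capped* if $M(v)\le j$ for all $v$. A permutation $g$ *stabilizes* $M$ if $gM=M$. The *type* of $M$ is the isomorphism type of the subgraph induced by its occupied vertices, each additionally labeled by its multiplicity.

The *neighbors* of $M$ are the multisets $M-u+v$ with $M(u)\ge1$ and $v\ne u$. Such a neighbor is *local* if $uv$ is an edge, and *global* otherwise.

## 2.2. Capped refinement algorithms

The following algorithms color the $j$-capped multisets of size $k$. The initial color is the type. In each round, the new color of $M$ consists of its old color and a multiset collected from its $j$-capped neighbors:

- $k\text{-WL}_j$ collects the colors of all these neighbors;
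- $\delta\text{-}k\text{-LWL}_j$ collects the colors of the local ones;
- $\delta\text{-}k\text{-WL}_j$ collects the colors of all of them, each tagged as local or global.

Two graphs are *distinguished* if their color histograms differ in some round. For $j=1$ these are the set-based algorithms of Vasileiou [2023], such as $k\text{-WL}\{\cdot\}$. For $j\ge k$ they are the multiset-based ones, such as $k\text{-WL}\{\!\{\cdot\}\!\}$.

A superscript $*$ means that an isolated vertex $*$ with a new label is added first. We exempt $*$ from the cap, so a starred algorithm in effect colors all $j$-capped multisets of size *at most* $k$.

We write $A\sqsubseteq B$ if $A$ distinguishes every pair that $B$ does. We write $A\equiv B$ if the converse holds as well, and $A\sqsubset B$ if it does not.

Colors determine types, so an algorithm can disregard all multisets of unwanted types. Hence raising the cap or adding the star never loses power. In particular, $\delta\text{-}k\text{-WL}^*_j$ refines every variant with size $k$ and cap $j$, including those that also cap the star.

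# 3 Wires

Fix $j\ge1$. All graphs in this section are labeled.

## 3.1. Bits, checks and buses

A *bit* $p$ is a pair of adjacent vertices $p^0,p^1$ with the same label. A map that sends $p$ to a bit $p'$ *flips* $p$ if it sends $p^0$ to $p'^1$.

A *check* on a set $C$ of bits has one new vertex for each $a\in\mathbb F_2^C$ of even weight. This vertex is adjacent to $p^{a(p)}$ for every $p\in C$. All vertices of a check have the same label. A bijection from the bits of one check to those of another extends to the check vertices, preserving adjacency, exactly when it flips an even number of bits. The extension is then unique.

A *bus* with $R$ lanes on a set of bits, called its *inputs*, consists of:

1. a bit $y_{p,h}$ for every input $p$ and every $h\in[R]$;
2. a bit $q_h$ for every $h\in[R]$, called an *outlet*;
3. for every input $p$, a check on $\{p,y_{p,1},\dots,y_{p,R}\}$, called the *splitter* of $p$;
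4. for every $h$, a check on $q_h$ and all the bits $y_{p,h}$, called a *collector*.

*Lane* $h$ consists of $q_h$, the bits $y_{p,h}$ and their collector. The new vertices receive fresh labels. These record the role of the vertex and, where applicable, the number $h$ and the label of $p$.

**Lemma 3.1.1.** *Consider a bus together with its inputs.*

*(a) Every automorphism flips an even total number of inputs and outlets.*

*(b) Let $g$ be a label-preserving permutation of the input vertices that sends bits to bits, and let $h\in[R]$. Then $g$ extends to an automorphism that flips no outlet other than $q_h$. If $g$ sends every input to itself, this extension fixes pointwise all other lanes and the splitters of all unflipped inputs.*

*Proof.* (a) Labels force every lane to be preserved. If $p$ is sent to $p'$, the splitter of $p$ is sent to that of $p'$, so $y_{p,h}$ is sent to $y_{p',h}$. Add the parity conditions of all checks. Each $y_{p,h}$ occurs twice, and each input and outlet occurs once.

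(b) Send $y_{p,h'}$ to $y_{g(p),h'}$, flipping it exactly when $h'=h$ and $g$ flips $p$. Flip $q_h$ exactly when $g$ flips an odd number of inputs. Every check then has an even number of flipped bits. The last assertion follows from the uniqueness of the extension to each check. ■

We call the automorphism in (b) the *extension through lane $h$*.

## 3.2. Wires and their composition

**Definition 1.** *A wire is a connected labeled graph with two disjoint sets of bits, its left and right ports, such that:*

- *every port is an entire label class;*
- *for every automorphism $g$, the numbers of flipped left ports and flipped right ports have the same parity $\chi(g)\in\mathbb F_2$.*

The map $\chi$ is a homomorphism. We call $g$ *even* or *odd* according to its value.

The *basic wire* has five bits $x,p_1,p_2,p_3,p_4$, with checks on $\{x,p_1,p_2\}$ and $\{x,p_3,p_4\}$. These seven parts have different labels. The left ports are $p_1,p_2$, and the right ports are $p_3,p_4$. We also attach one pendant vertex, called a *pad*, to each of $x^0,x^1$. The two pads share a new label. An automorphism is odd exactly when it flips $x$.

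All our wires are assembled from copies of this one. Pads will keep degree one within a wire, and every vertex with the label of $x$ will have exactly one pad. A multiset is *admissible* if it has at most $j+1$ tokens on each pad and at most $j$ on every other vertex.

**Definition 2.** *Let $M$ be a multiset in a wire $W$, and let $P$ be a set of ports. The pair $(M,P)$ blocks $W$ if every automorphism that stabilizes $M$ and flips no port in $P$ is even. We say that $M$ blocks $W$ if $(M,\emptyset)$ does.*

*The wire has price $c$ if:*

- *some admissible multiset of size $c$ blocks it;*
- *every blocking pair $(M,P)$ with $M$ admissible and $|M|+|P|\le c$ has $|M|=c$.*

*In that case, the admissible blocking multisets of size $c$ are called keys.*

Two multisets are *equivalent* if an automorphism maps one to the other.

The basic wire has price 1. Indeed, one token on a pad blocks it. If $M$ is empty and $|P|\le1$, we can flip $x$ together with one port outside $P$ on each side.

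**Composition.** Let $W$ have price $c$, and let $m\ge1$. We build $W[m]$ as follows.

1. Take disjoint, identically labeled copies $W_1,\dots,W_m$ of $W$.
2. For $i,b\in[m]$, add a vertex $(i,b)$ adjacent to all non-pad vertices of $W_b$. Its fresh label records only $i$.
3. Add a bit $s$ with a fresh label.
4. For every permutation $\pi$ of $[m]$, add a vertex adjacent to all $(i,\pi(i))$ and to $s^{\operatorname{sgn}\pi}$, where $\operatorname{sgn}\pi\in\mathbb F_2$ is the parity of $\pi$. These vertices share one fresh label.
5. Add a bus with $mc+2$ lanes whose inputs are $s$ and the left ports of all copies. Its outlets are the left ports of $W[m]$. Do the same on the right.

An automorphism $g$ of $W[m]$ permutes the copies, since they are the components induced by the old labels. Say it maps $W_b$ to $W_{\sigma(b)}$ by $g_b\in\operatorname{Aut}(W)$. It must then send $(i,b)$ to $(i,\sigma(b))$ and $\pi$ to $\sigma\pi$. So it flips $s$ exactly when $\sigma$ is odd. Lemma 3.1.1(a), applied to either bus, gives

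$$\chi(g)=\operatorname{sgn}\sigma+\sum_{b=1}^m\chi(g_b).\tag{3.1}$$

Thus $W[m]$ is a wire. Conversely, every choice of $\sigma,g_1,\dots,g_m$ defines an automorphism of the graph built in steps 1–4. It extends through any chosen lane of each bus.

**Lemma 3.2.1.** *Let $W$ have price $c$.*

*(a) If $m$ pairwise inequivalent blocking multisets of $W$ are placed in the $m$ copies, their sum blocks $W[m]$.*

*(b) Suppose $(M,P)$ blocks $W[m]$, where $M$ is admissible, $|M|\le mc$ and $|M|+|P|\le mc+1$. Then $M$ is a sum of pairwise inequivalent keys, one in each copy.*

*Proof.* (a) An automorphism that stabilizes the sum has $\sigma=\mathrm{id}$, and each $g_b$ is even. Apply Equation 3.1.

(b) Each bus has $mc+2$ lanes. So we can choose on each side a lane that has no token and whose outlet is not in $P$. All extensions below go through these two lanes. Let $M_b$ be the part of $M$ in $W_b$, and let $P_b$ be the set of ports of $W_b$ whose splitters carry a token.

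**Claim 1.** *Each pair $(M_b,P_b)$ blocks $W$.*

Otherwise, some odd automorphism of $W_b$ stabilizes $M_b$ and flips no port in $P_b$. Take the identity on the other copies and extend. By Lemma 3.1.1(b), no occupied vertex outside $W_b$ moves. The resulting automorphism is odd, stabilizes $M$ and flips no port in $P$. This contradiction proves the claim.

By the definition of price, $|M_b|+|P_b|\ge c$ for every $b$. These $m$ numbers sum to at most $|M|\le mc$, so each equals $c$. Using the definition of price again, $|M_b|=c$. Hence every $M_b$ is a key, and there are no other tokens.

Suppose that $gM_b=M_{b'}$ for some $b\ne b'$ and $g\in\operatorname{Aut}(W)$. Exchange these two copies by $g$ and $g^{-1}$, fix the others, and extend. This stabilizes $M$ and flips no port in $P$. By Equation 3.1 it is odd, which is again a contradiction. ■

## 3.3. A wire that needs repeated vertices

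**Proposition 3.3.1.** *There are a wire $W$ and an integer $c\ge1$ such that:*

*(a) some admissible multiset $B$ of size $c$ blocks $W$;*

*(b) no pair $(M,P)$ with $M$ $j$-capped and $|M|+|P|\le c$ blocks $W$.*

*Proof.* We first make multiplicity $j+1$ occur in some key. We then make it unavoidable.

**Claim 2.** *Some wire has a price and a key with $j+1$ tokens on a pad.*

The basic wire has a key with one token on a pad. Suppose $W'$ has price $c'$ and a key $A$ whose largest multiplicity on a pad is $i$, where $1\le i\le j$. Let $v$ be a pad with $A(v)=i$.

The multiset $A+v$ is admissible, and $v$ is its only pad with $i+1$ tokens. An automorphism that stabilizes $A+v$ therefore fixes $v$ and stabilizes $A$. So $A+v$ blocks $W'$.

Let $N$ be the number of equivalence classes of keys of $W'$, and put $m=N+1$. In $W'[m]$, place representatives of these classes in the first $N$ copies, and $A+v$ in the last. Since $A+v$ is larger than every key, Lemma 3.2.1(a) gives an admissible blocking multiset of size $mc'+1$.

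There are no $m$ pairwise inequivalent keys. By Lemma 3.2.1(b), every blocking pair with $M$ admissible and $|M|+|P|\le mc'+1$ therefore has $|M|=mc'+1$. So $W'[m]$ has price $mc'+1$, and it has a key with at least $i+1$ tokens on a pad. At most $j$ such steps prove the claim.

Now let $W'$ be the wire from Claim 2, with price $c'$ and $N$ classes of keys. Put $W=W'[N]$ and $c=Nc'$. Using one key from each class gives (a). For (b), Lemma 3.2.1(b) shows that $M$ would have to contain a key from every class. One of these classes has multiplicity $j+1$, so $M$ would not be $j$-capped. ■

The pair formed by the empty multiset and all left ports blocks $W$. By (b), $W$ has more than $c$ left ports, and likewise more than $c$ right ports.

# 4 Algorithms comparison

Fix $W$, $B$ and $c$ as in Proposition 3.3.1. Constants in $O(\cdot)$ may depend on $j$.

## 4.1. Construction

Let $t\ge2$, and take a grid with $t$ rows and $(c+1)t$ columns.

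1. Replace each horizontal edge by a copy of $W$, and each vertical edge by a bit, called a *rung*. These wires and rungs are the *links*.
2. At each grid point, place a bus with $c+1$ lanes, called a *junction*. Its inputs are the incident rungs, the right ports of the wire on its left, and the left ports of the wire on its right. Its outlets are called *terminals*.
3. Use disjoint sets of labels for different links and junctions.
4. Add a nonempty independent set $Z$ with a fresh label, adjacent to all other vertices.

Call this graph $\Gamma^-$. We obtain $\Gamma$ by giving the two vertices of every terminal separate new labels. For a terminal $z$, we obtain $\Gamma_z$ from $\Gamma$ by exchanging the two labels on $z$. A *row* consists of its junctions and wires, and a *column* of its junctions and rungs.

**Removing the labels.** The clique number $\omega$ of $\Gamma$ is $O(1)$, because $Z$ is independent and $\Gamma-Z$ has bounded degree. There are $O(t^2)$ labels. Encode them by distinct nonempty subsets of $[\beta]$, where $\beta=O(\log t)$.

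Put $q=2(\omega+\beta)+6$. Let $Q$ be the complement of the tree formed by three paths of lengths $1$, $2$ and $q-4$ with a common endpoint. It has $q$ vertices and no nontrivial automorphism. Identify $\beta$ of its vertices with $[\beta]$.

Add $Q$ to $\Gamma$, join every old vertex to the subset encoding its label, and erase the labels. Call the result $G$, and define $G_z$ from $\Gamma_z$ in the same way. These graphs are connected, and $G_z$ differs from $G$ only in edges that meet $z$. Fix a terminal $z_0$ and put $H=G_{z_0}$.

**Lemma 4.1.1.** *The only embedding of $Q$ as an induced subgraph of $H$ is the identity.*

*Proof.* Deleting a vertex and its neighbors from the tree leaves a forest on at least $q-4$ vertices. This forest has an independent set containing at least half of them. So every vertex of $Q$ lies in a clique of $Q$ with more than $\omega+\beta$ vertices. A vertex outside $Q$ has at most $\beta$ neighbors in $Q$, so it lies in no clique that large. Every induced embedding is therefore an automorphism of $Q$. ■

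## 4.2. Indistinguishability with $j$ copies

Fix $K<(c+1)(t-1)$. In this subsection all graphs carry the star, and $M$ ranges over the multisets colored by $\delta\text{-}K\text{-WL}^*_j$.

A row is *light* if it carries at most $c$ tokens of $M$. A terminal is *safe* for $M$ if its row is light and its lane has no token. By counting tokens:

- at least two rows are light;
- every junction in a light row has a safe terminal;
- some column has no token.

**Lemma 4.2.1.** *If $z$ and $z'$ are safe for $M$, there is an isomorphism $G_z\to G_{z'}$ that stabilizes $M$ and maps every row and every junction lane onto itself.*

*Proof.* Call two terminals *joined* if they are equal, or if some automorphism of $\Gamma^-$ stabilizes the part of $M$ in $\Gamma^-$ and flips exactly these two terminals. Composing automorphisms shows that this is an equivalence relation.

An automorphism joining $z$ and $z'$ is an isomorphism $\Gamma_z\to\Gamma_{z'}$. It preserves rows and junction lanes, because they are unions of label classes. It extends by the identity on $Q$ and $*$. So it suffices to join $z$ to $z'$, and we have three ways of joining terminals.

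*Within a junction.* Take two safe terminals, in lanes $h\ne h'$. The junction has more than $c$ inputs, so some input $p$ has no token on its splitter. Flip the two terminals together with $y_{p,h}$ and $y_{p,h'}$. Only this splitter and these two lanes are affected, and they carry no tokens.

*Along a row.* Take safe terminals in consecutive junctions of a row. Let $M'$ be the part of $M$ in the wire between them. Let $P$ be the set of ports of this wire whose splitters in the two junctions carry tokens. The row is light, so $|M'|+|P|\le c$.

By Proposition 3.3.1(b), some odd automorphism of the wire stabilizes $M'$ and flips no port in $P$. Extend it through the lanes of the two terminals, fixing all other links. By Lemma 3.1.1, this flips exactly these two terminals and moves no occupied vertex outside the wire.

*Along a column without tokens.* Take any terminals in two consecutive junctions of such a column. Flip the rung between them and extend through their lanes.

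The first two steps join all safe terminals in the same row. The third joins safe terminals in different rows. ■

**Proposition 4.2.2.** *If $K<(c+1)(t-1)$, then $\delta\text{-}K\text{-WL}^*_j$ does not distinguish $G$ and $H$.*

*Proof.* Write $C_i$ for the coloring after $i$ rounds.

**Claim 3.** *If $z$ is safe for $M$, then $C_i(G,M)=C_i(G_z,M)$.*

For $i=0$ this holds because $M$ avoids $z$. For the inductive step, choose a safe terminal $z'$ in a different row. Split the neighbors $M-u+v$ into two groups.

In the first group, $v$ lies outside the row of $z$. Then $z$ is safe for the neighbor, and neither $u$ nor $v$ belongs to $z$. By induction, the neighbor has the same color in $G$ and $G_z$. It also has the same local or global tag.

In the second group, $v$ lies in the row of $z$. The same argument with $z'$ shows that this group contributes the same multiset of tagged colors in $G$ and $G_{z'}$. The isomorphism of Lemma 4.2.1 stabilizes $M$ and preserves rows, so it permutes this group. Hence the group also contributes the same multiset in $G_{z'}$ and $G_z$.

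The old color of $M$ agrees by induction, so the claim follows.

Finally, partition all multisets according to their numbers of tokens in each row and each junction lane. The members of a class have the same safe terminals; let $z$ be one of them. By Claim 3, the class has the same color histogram in $G$ and $G_z$. Now apply Lemma 4.2.1 with all tokens on $*$, so that every terminal is safe. It gives an isomorphism $G_z\to H$ that preserves the class. Thus the histograms of $G$ and $H$ agree on every class. ■

## 4.3. Distinguishability with $j+1$ copies

Let $d=O(1)$ bound the number of vertices in a junction together with its incident links. Assume that

$$k\ge ct+c+2+d+q\qquad\text{and}\qquad |Z|\ge k.\tag{4.1}$$

Consider $k\text{-WL}_{j+1}$ or $\delta\text{-}k\text{-LWL}_{j+1}$, run on both graphs until the joint coloring is stable. Apart from invariance under isomorphisms, we use only the following property.

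**(F)** If $X$ in $G$ and $X'$ in $H$ have the same stable color, they have the same type. Moreover, every $(j+1)$-capped local neighbor of $X$ has the same stable color as some multiset obtained from $X'$ by moving at most one token.

Let $M$ be a multiset on the links and junctions with $|M|\le k-q$. Complete it to a multiset $\overline M$ of size $k$ by putting one token on each vertex of $Q$, and the remaining tokens on distinct vertices of $Z$. The choice of these vertices does not affect the color, since every permutation of $Z$ is an automorphism. Write $M\approx N$ if $\overline M$ in $G$ and $\overline N$ in $H$ have the same stable color.

**Lemma 4.3.1.**

*(a) Every multiset of $H$ with the color of $\overline M$ has the form $\overline N$. The type of $M$ in $\Gamma$ then equals the type of $N$ in $\Gamma_{z_0}$.*

*(b) Let $M\approx N$, and let $M\pm v$ be a $(j+1)$-capped multiset on the links and junctions of size at most $k-q$. Then $M\pm v\approx N\pm w$ for some $w$ that has the label of $v$ and satisfies $N(w)=M(v)$.*

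*Proof.* (a) Equal types give an isomorphism between the occupied vertices that preserves multiplicities. By Lemma 4.1.1, it is the identity on $Q$. It therefore preserves the encoded labels, including that of $Z$.

(b) The change is a local move to or from $Z$. By (F) and (a), it is matched by a move from $\overline N$ to some $\overline{N'}$ with $|N'|=|N|\pm1$. Hence $N'=N\pm w$. By (a), the number of vertices with each label and each positive multiplicity agrees on the two sides, both before and after the move. This forces the stated properties of $w$. ■

We call $w$ the *answer* to $v$.

**Lemma 4.3.2.** *Let $M\approx N$, where $M$ is admissible and $|M|\le k-q-d$. Let $Y$ consist of a junction and its incident links. Then some isomorphism $\Gamma[Y]\to\Gamma_{z_0}[Y]$ maps the part of $M$ in $Y$ to the part of $N$ in $Y$.*

*Proof.* Let $U$ be the set of non-pad vertices of $Y$. It is a union of label classes. Add one token to each vertex of $U$, in order of non-increasing multiplicity in $M$. Since $M$ is admissible, this respects the cap $j+1$, and Lemma 4.3.1(b) applies at every step.

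When a vertex of multiplicity $a$ is treated, every earlier answer has multiplicity at least $a+1$. The new answer lies in $U$ and has multiplicity $a$, so it differs from all earlier answers. The answers therefore cover $U$ exactly once, and $M+U\approx N+U$.

Lemma 4.3.1(a) now gives an isomorphism that maps $U$ onto $U$ and the occupied pads of $Y$ onto the occupied pads of $Y$, preserving multiplicities. Each pad is determined by its unique neighbor in $U$, and the label of a vertex determines whether it has a pad. So the map extends to the unoccupied pads of $Y$. ■

**Proposition 4.3.3.** *Under the assumptions in Equation 4.1, the algorithm distinguishes $G$ and $H$.*

*Proof.* Suppose it does not. Then $\emptyset\approx\emptyset$ by Lemma 4.3.1(a).

A *marking* of a wire is a multiset $gB$ with $g\in\operatorname{Aut}(W)$, and its *value* is $\chi(g)$. This is well defined because $B$ blocks $W$. A marking of a rung $p$ is one token on a vertex $p^a$, and its value is $a$. An automorphism of a link sends markings to markings. It changes the value by the parity of the number of inputs it flips at either end of the link.

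Process the junctions column by column, each column from top to bottom. The *frontier* is the set of links with exactly one processed end. It always contains at most $t$ wires and one rung.

**Claim 4.** *At every stage there are $M\approx N$, each consisting of exactly one marking on every frontier link, whose total values in $\mathbb F_2$ differ if and only if the junction of $z_0$ has been processed.*

Initially, take $M=N=\emptyset$. Let $J$ be the next junction. Token by token, add a marking to each link at $J$ that is not in the frontier. There are at most one such wire and one such rung. The answers lie in the same links. We obtain $M'\approx N'$, where $M'$ is admissible and $|M'|\le ct+c+2$.

Apply Lemma 4.3.2 at $J$, and call the resulting isomorphism $\varphi$. It maps each link at $J$ to itself, so $N'$ also consists of markings. Since $\varphi$ preserves labels, it flips $z_0$ if $z_0$ lies in $J$, and it flips no other terminal. By Lemma 3.1.1(a), the values of $M'$ and $N'$, summed over the links at $J$, differ exactly when $z_0$ lies in $J$.

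Now remove all tokens from the links between $J$ and the earlier junctions. The answers empty the same links. The new frontier is the symmetric difference of the old frontier and the set of links at $J$. Adding the two parity statements proves the claim for the next stage.

At the end, the frontier is empty and the junction of $z_0$ has been processed. Claim 4 then says that two empty sums differ, a contradiction. ■

## 4.4. The hierarchy of multiplicities

**Theorem 4.4.1.** *For every $j\ge1$ there are $\varepsilon>0$ and $k_0$ with the following property. For every $k\ge k_0$ and every sufficiently large $n$, there are connected unlabeled $n$-vertex graphs $G,H$ such that:*

1. *both $\delta\text{-}k\text{-LWL}_{j+1}$ and $k\text{-WL}_{j+1}$ distinguish $G$ and $H$;*
2. *$\delta\text{-}K\text{-WL}^*_j$ does not distinguish them for any $K\le(1+\varepsilon)k$.*

*Proof.* Choose the largest $t$ that satisfies the first inequality in Equation 4.1. Since $q=O(\log t)$, we have $t\ge k/c-O(\log k)$. For large $k$ this gives

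$$(c+1)(t-1)\ge\Bigl(1+\frac1c\Bigr)k-O(\log k)>\Bigl(1+\frac1{2c}\Bigr)k.$$

Put $\varepsilon=1/(2c)$, and choose $|Z|\ge k$ so that the graphs have $n$ vertices. Apply Propositions 4.2.2 and 4.3.3. ■

Together with the refinements noted in Section 2.2, this gives the following.

**Corollary 4.4.2.** *For every $j\ge1$ and all sufficiently large $k$,*

$$k\text{-WL}_{j+1}\sqsubset k\text{-WL}_j .$$

*The same holds for the local and $\delta$ variants, with or without the star. In particular, $k\text{-WL}\{\!\{\cdot\}\!\}\sqsubset k\text{-WL}\{\cdot\}$ for all large $k$, and no cap independent of $k$ retains the power of multisets.*

**Corollary 4.4.3.** *There is an $\varepsilon>0$ such that, for all large $k$, the algorithm $k$-MultisetWL of Zhao et al. [2022] distinguishes a pair of graphs that their $K(\le)$-SetWL does not distinguish for any $K\le(1+\varepsilon)k$.*

*Proof.* Use the graphs above with $j=1$. Their multiset algorithm starts from types. For each token, it records the colors obtained by moving that token to any vertex. It therefore satisfies (F), and Proposition 4.3.3 applies.

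Their set algorithm also starts from types. For a set $S$, it records the colors of the sets $S+v$, the colors of the sets $S-u$, and the colors of the sets $S-u+v$ grouped by $u$. The stable coloring of $K\text{-WL}^*_1$ is stable under the first two updates. It is also stable under the third, because the colors of $S$ and $S-u$ determine the group belonging to $u$. So it refines their algorithm, and Proposition 4.2.2 applies. ■

## 4.5. Repetition replaces the star extension

For sets, the star can add power. Consider the claw $K_{1,3}$ and a triangle with an isolated vertex. Both have three edges. In both, every 2-set has two neighbors that are edges and two that are not, so $2\text{-WL}\{\cdot\}$ does not distinguish them. With the star, the set $\{*,v\}$ learns the degree of $v$.

This cannot happen when repetition is unlimited. As in Claim 2, a spare token can be stored recognizably on a vertex of largest multiplicity.

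**Theorem 4.5.1.** *For every $k\ge1$,*

$$k\text{-WL}\{\!\{\cdot\}\!\}\equiv k\text{-WL}\{\!\{\cdot\}\!\}^*\qquad\text{and}\qquad(k+1)\text{-WL}\{\!\{\cdot\}\!\}\sqsubseteq k\text{-WL}\{\!\{\cdot\}\!\}.$$

*Proof.* All these algorithms distinguish graphs of different orders, so let $G,H$ be any two graphs of the same order. We consider real functions on the disjoint union of their multisets of size $k$. Let $Tf(M)$ be the sum of $f$ over the neighbors of $M$. Call a vector space $\mathcal A$ of such functions a *certificate of size $k$* if:

- it contains all functions of the type;
- it is closed under products and under $T$;
- each of its members has the same sum over $G$ as over $H$.

The algorithm fails to distinguish $G$ and $H$ exactly when a certificate exists. In one direction, take the functions of the stable color. In the other, induction on the rounds shows that a certificate contains the indicator of every color.

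Let $n_a(M)$ count the vertices of multiplicity $a$, and call $(n_0,n_1,\dots)$ the *pattern* of $M$. It is determined by the type. Define the raising and lowering operators

$$U_af(M)=\sum_{v:\,M(v)=a}f(M+v),\qquad D_bf(M)=\sum_{u:\,M(u)=b+1}f(M-u).$$

Let $T_{a,b}f(M)$ be the sum of $f(M-u+v)$ over all $u\ne v$ with $M(v)=a$ and $M(u)=b+1$. Then $T=\sum_{a,b}T_{a,b}$. Separating the terms with $u=v$ gives

$$D_bU_a=T_{a,b}+\mathbf 1_{a=b}\,n_{a+1},\qquad U_aD_b=T_{a,b}+\mathbf 1_{a=b}\,n_a.\tag{4.2}$$

**Claim 5.** *A certificate $\mathcal A$ of size $k\ge1$ is closed under every $T_{a,b}$.*

A move counted by $T_{a,b}$ changes the pattern by $(e_{a+1}-e_a)-(e_{b+1}-e_b)$, where the $e_i$ are unit vectors. For $a\ne b$, this change determines $(a,b)$. So $T_{a,b}$ is obtained from $T$ by multiplying before and after by indicators of patterns, and summing.

For $a=b$, it suffices to treat $f\in\mathcal A$ supported on one pattern. Let $m$ be its largest multiplicity. If $a\ge m$, then $T_{a,a}f=0$. If $a\le m-2$, then

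$$T_{m,a}T_{a,m}f=n_m\,D_aU_af.$$

Indeed, the first move puts a token on one of the $n_m$ vertices of multiplicity $m$. That vertex is then the only one of multiplicity $m+1$, so the second move takes a token from it. Since $n_m$ is a positive constant on this pattern, Equation 4.2 gives $T_{a,a}f\in\mathcal A$. The remaining term $T_{m-1,m-1}f$ is $Tf$ minus all the others.

**Claim 6.** *The space $\mathcal B=\sum_aU_a\mathcal A$ is a certificate of size $k-1$, and $D_b\mathcal B\subseteq\mathcal A$ for all $b$.*

The inclusion follows from Claim 5 and Equation 4.2. Each $U_a$ shifts patterns by a fixed vector, so $\mathcal B$ is closed under restriction to a pattern.

Let $g$ be supported on one pattern of size $k-1$, with largest multiplicity $m$. Equation 4.2 gives $U_mD_mg=n_mg$. Hence

$$g\in\mathcal B\iff D_mg\in\mathcal A.$$

The function $D_mg$ is supported on a pattern with a unique vertex $u$ of multiplicity $m+1$, and there it equals $g(M-u)$. On such functions $g$, the operator $D_m$ therefore preserves products and sends functions of the type to functions of the type. Arguing pattern by pattern, $\mathcal B$ is closed under products and contains all functions of the type.

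The space $\mathcal B$ is closed under every $U_aD_b$, and hence under $T$ by Equation 4.2. Finally, in either graph, the sum of $U_af$ equals the sum of $n_{a+1}f$. For $f\in\mathcal A$, the latter sum is the same in $G$ and $H$. This proves the claim.

Claim 6 gives the second assertion of the theorem. For the first, iterate it to obtain certificates $\mathcal A_k,\dots,\mathcal A_0$, with the operators $U_a$ and $D_b$ mapping between consecutive ones. Multisets of size $k$ in a star extension correspond to multisets of size at most $k$ in the original graph. Their neighbor operator is $T+\sum_aU_a+\sum_bD_b$, omitting terms that leave this range of sizes. So $\mathcal A_0\oplus\dots\oplus\mathcal A_k$ is a certificate for the two star extensions. The opposite refinement was noted in Section 2.2. ■

## 4.6. Neural architectures

Each capped algorithm has a corresponding GNN. It starts from an encoding of the types, passes messages along the same neighbor relations, and ends with a permutation-invariant readout. After any number of rounds, multisets with equal colors have equal features. On a given pair of graphs, suitable update functions make the converse hold as well. This is the simulation of Morris et al. [2019, Theorems 1 and 2], applied to the graph of multisets as in Vasileiou [2023, Section 4.5.2].

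Consequently, the graphs of Theorem 4.4.1 are separated by a local network on $(j+1)$-capped multisets of size $k$. No such network on $j$-capped multisets of size at most $(1+\varepsilon)k$ separates them, whatever its width, its depth or its choice of local and global neighbors.

# 5 Conclusion

Sets and multisets are the two ends of an infinite strict hierarchy. Each additional permitted copy of a vertex gives power that a sublinear increase in size cannot replace. Unlimited repetition also makes the star extension unnecessary.

These are worst-case results for large $k$, so they are consistent with the similar accuracies that Vasileiou [2023] observed for $k=2,3$. Three questions remain open. What is the smallest $k$ at which multisets are stronger than starred sets? How fast must the cap grow with $k$ to retain the full power of multisets? Can sets of size $O(k)$ match multisets of size $k$ on all graphs, which would make the linear order of our gap optimal?
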